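# On the Concentration of the EM Convergence Rate: Sharp Sample Sizes for Scale Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rate of the EM algorithm depends on the sample. Wu, Yang, Zhao and Zhu proved concentration bounds for it under uniform deviation assumptions, and concluded that a population analysis suffices when the dimension $p$ is much smaller than the sample size $n$. We determine how many samples are needed in regression with $p=o(n)$ Gaussian covariates and errors in a fixed dimension $d$. The errors are isotropic, log-concave normal scale mixtures with finite mean precision. We find the asymptotic law of the exact linear rate at which EM approaches the maximum likelihood estimate from almost every initial point.

For $d\ge2$, this rate converges to the population rate for every such error law if and only if $n\gg p^{d/(d-1)}$. For bivariate Laplace errors the population rate is $1/2$, yet when $p\ll n\ll p^2$ the sample rate is asymptotically $1-\mathcal En/(8p^2)$, with $\mathcal E$ standard exponential. For $d=1$, convergence holds for every such error law if and only if $n$ grows *at least exponentially* in $p$. In particular, there is one fixed density for which population EM contracts globally by a factor $0.01$, while the sample rate tends to one throughout $p\ll n\le\exp(p/\log^2p)$.

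## 1 Introduction

The EM algorithm [5] usually converges linearly, at a rate classically described by the fraction of missing information. Balakrishnan et al. [2] transferred contraction of the population algorithm to finite samples, up to a statistical error. Wu, Yang, Zhao and Zhu [19] then treated the rate itself as a random variable. They defined an empirical contraction coefficient $\overline K_n$ and showed that it concentrates at its population counterpart $\overline\kappa$ under three deviation assumptions, (A1)–(A3). They attribute the vanishing of these deviations to the law of large numbers, and conclude that the population algorithm essentially describes the sample algorithm when $p\ll n$.

We determine how far this conclusion extends in one of the oldest applications of EM, regression with normal scale mixture errors. For fixed $p$ the sample rate does converge to the population rate. When $p$ grows, the required sample size can be any polynomial in $p$, or nearly exponential.

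### 1.1 Problem Setup

Fix $d\ge1$. We observe $n$ independent copies $(X_i,Y_i)$ of
$$Y=\theta^*X+W,\qquad W=Z^{-1/2}G,\qquad \theta^*\in\mathbb R^{d\times p},$$
where $X\sim\mathcal N(0,\mathrm{Id}_p)$, $G\sim\mathcal N(0,\mathrm{Id}_d)$ and the latent precision $Z>0$ are independent. The density $f=e^{-\rho}$ of $W$ is known. We call $f$ *admissible* if it is log-concave, $Z$ is not constant, and $a:=\mathbb EZ<\infty$. **Throughout, $f$ is admissible and fixed, $n\to\infty$, and $p=o(n)$.**

Put $w(s)=\mathbb E[Z\mid |W|=s]$ and $r_i(\theta)=Y_i-\theta X_i$. The EM algorithm is the reweighted least squares iteration
$$\theta^{t+1}=M(\theta^t):=\arg\min_{\theta'}\sum_{i=1}^n w(|r_i(\theta^t)|)\,|r_i(\theta')|^2 .$$
Let $\hat\theta$ be the maximum likelihood estimate (MLE). The *exact empirical rate* is
$$K_n:=\operatorname*{ess\,sup}_{\theta^0}\ \limsup_{t\to\infty}\|\theta^t-\hat\theta\|^{1/t}.$$
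We show that, with probability tending to one, the limit superior equals $K_n$ for Lebesgue-almost every $\theta^0$. A lower bound on $K_n$ therefore concerns the algorithm itself and does not depend on a bad initialization. The population rate is $\kappa=1-h/a\in(0,1)$, where $h\,\mathrm{Id}_d$ is the Fisher information of $f$ for location.

### 1.2 Main Results and Contributions

***Rate Distribution Theorem.*** Set
$$\lambda_n:=\frac pn\,w(n^{-1/d}).$$
Theorem 3.1 shows that $K_n\to\kappa$ in probability if $\lambda_n\to0$. When $\log n=o(p)$, it shows that $(1-K_n)^{-1}$ is asymptotically the maximum of $(1-\kappa)^{-1}$ and an explicit function of the smallest residuals, which obey a Poisson approximation. These two cases cover all regimes, up to subsequences.

***Rate Threshold Theorem.*** Suppose that the score $\phi(s)=sw(s)$ satisfies $s\phi'(s)/\phi(s)\to\beta<1-\kappa$ as $s\to0$. Theorem 3.2 shows that $\lambda_n\to0$ is then also necessary, and that $K_n\to1-\beta$ if $\lambda_n\to\infty$. Section 4 derives the following thresholds.

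| Error density | $K_n\to\kappa$ if and only if | Limit of $K_n$ well below the threshold |
|---|---|---|
| $\propto e^{-\lvert y\rvert}$, $d\ge2$ | $n\gg p^{d/(d-1)}$ | $1$, although $\kappa=1/d$ |
| $\propto e^{-y^2/2-c\lvert y\rvert^{1+\beta}}$, $d=1$, $0<\beta<1$ | $n\gg p^{1/\beta}$ | $1-\beta$ |
| all admissible $f$, $d=1$ | $\liminf(\log n)/p>0$ | $1$, for a suitable $f$ along a subsequence |

***On the Limits of the Data-Adaptive Analysis.***

1. The density in Corollary 4.3 satisfies the population hypothesis of [19] on every ball, with $\overline\kappa$ as small as we like. Its likelihood is strictly concave and its MLE has error $O_P(\sqrt{p/n})$. Even these properties give no subexponential sample size for concentration of the rate.

2. Our examples do not contradict the theorems of [19], because they violate (A2). Their weights are unbounded, so the sample $Q$-function has unbounded curvature near any $\theta$ with a zero residual. They show that the deviation assumptions do not follow from the population hypotheses and the law of large numbers. Theorem 3.1 describes what remains true without them.

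### 1.3 Related Works

1. In the slow-convergence examples of Dwivedi et al. [7], the Fisher information is singular and the population rate is already one. Ours have a dimension-free population gap. Mei et al. [15] obtain uniform convergence of Hessians from order $p\log p$ samples, under smoothness and tail conditions that fail here. We know of no earlier sharp threshold or limit law for the EM rate in the present class.

2. The identification of EM with reweighted least squares is classical [6, 14]. Our deterministic Proposition 3.2 adapts Kuhn's convergence argument [11] and Katz's local analysis [10] of the Weiszfeld algorithm. The role of multipliers in the rate at an exact fit is known from [10] and, for $\ell_1$ regression, from [16]. Recent work bounds the rates of smoothed variants in sparse and low-rank recovery [12, 13]. Our contribution is the probabilistic analysis of the rate.

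3. The proximal description of high-dimensional residuals comes from El Karoui et al. [8]; see also [4]. We need it jointly for several residuals and at scales down to $n^{-1/d}$. We obtain this by changing variables from responses to multipliers, in the spirit of Bassett and Koenker [3]. That one large summand can create an extreme eigenvalue is familiar from [1].

Section 2 reviews the algorithm, Section 3 develops the theory, Section 4 applies it, and Section 5 discusses its scope. The appendices contain the deterministic analysis and standard estimates.

**Notations and Conventions.**

- We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$.
- Constants may depend on $f$ and $d$.
- An event is *overwhelming* if its complement has probability $O(n^{-c})$ for every $c$.
- The *Gram matrix* of a set $S$ of indices is $\mathsf G_S=(\langle X_i,X_j\rangle)_{i,j\in S}$.

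## 2 Review of the EM Algorithm for Scale Mixtures

### 2.1 Weights and Information

Let $\phi(s)=sw(s)$ and $\phi_0=\phi(0+)$.

**Lemma 2.1.**

(a) The function $w$ is analytic and strictly decreasing on $(0,\infty)$, and $0\le\phi'<w$. For $y=se$ with $s>0$ and $|e|=1$,
$$\nabla\rho(y)=\phi(s)e,\qquad \nabla^2\rho(y)=\phi'(s)ee^\top+w(s)(\mathrm{Id}-ee^\top).$$
The subdifferential $\partial\rho(0)$ is the closed ball of radius $\phi_0$.

(b) We have $\int_{|y|\le1}w(|y|)\,dy<\infty$, and
$$s^dw(s)\log(1/s)\to0\qquad(s\to0).\tag{1}$$

(c) We have $\mathbb E\nabla^2\rho(W)=\mathbb E\,\nabla\rho(W)\nabla\rho(W)^\top=h\,\mathrm{Id}$, with $0<h<a$.

(d) If $\phi_0>0$, then $s\phi'(s)\to0$. Hence $1/w$ extends to an odd $C^1$ function with derivative $1/\phi_0$ at zero.

*Proof.* (a) Differentiate the mixture integral. This gives $w'(s)=-s\operatorname{Var}(Z\mid|W|=s)<0$. Convexity of $\rho$ gives $\phi'\ge0$.

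(b) Integrability follows from $\mathbb Ew(|W|)=a$. For $d\ge2$, (1) holds because $\phi$ is bounded near zero. For $d=1$, use $\frac12\phi(s)\log(1/s)\le\int_s^{\sqrt s}w\to0$.

(c) Integrate by parts on $\{|y|>s\}$. The boundary term is $O(s^dw(s))$, which vanishes by (1). The inequalities follow from (a).

(d) As a function of $v=s^2/2$, the product $k=fw$ is a Laplace transform, hence convex, and $k(v)\sim cv^{-1/2}$ as $v\to0$. Comparing its derivative with secants gives $vk'/k\to-1/2$. Thus $sw'/w=2vk'/k+s\phi\to-1$, which is the claim. ∎

### 2.2 The Likelihood and the $Q$-Functions

Up to terms free of $\theta'$, the stochastic $Q$-function is
$$Q(\theta'|\theta)=-\tfrac12w(|Y-\theta X|)\,|Y-\theta'X|^2,$$
and we write $Q_*=\mathbb EQ$. For $S\subseteq\{1,\dots,n\}$, put $F_S(\theta)=\sum_{i\in S}\rho(r_i(\theta))$, and write $F$ for the full sum. The MLE minimizes $F$. Its residuals $r_i$ have *multipliers* $u_i$ satisfying
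$$u_i\in\partial\rho(r_i),\qquad\sum_iu_iX_i^\top=0.\tag{2}$$
Almost surely the data are in *general position*: any $p$ covariates are linearly independent, and no $\theta$ has more than $p$ zero residuals. The multipliers are then determined by the minimizer.

## 3 Theory for the Convergence Rate

### 3.1 The Oracle Convergence

For radii $r\le R$, the contraction coefficient of [19] is $\overline\kappa=\overline\gamma/\overline\nu$. Here $\overline\gamma$ and $\overline\nu$ are the best constants in
$$\|\nabla_1Q_*(\theta^*|\theta)\|\le\overline\gamma\|\theta-\theta^*\|,$$
$$Q_*(\theta'|\theta)-Q_*(\theta^*|\theta)-\langle\nabla_1Q_*(\theta^*|\theta),\theta'-\theta^*\rangle\le-\overline\nu\|\theta'-\theta^*\|^2,$$
for $\theta\in B_r(\theta^*)$ and $\theta'\in B_R(\theta^*)$. If $\overline\kappa<1$, population EM contracts toward $\theta^*$ by at least this factor.

**Proposition 3.1.** Uniformly in $p$, the population EM map sends $\theta^*+\Delta$ to $\theta^*+\kappa\Delta+o(\|\Delta\|)$. Moreover, $\overline\kappa\to2\kappa$ as $r\to0$, uniformly in $p$ and $R$.

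*Proof.* Put $g(y)=yf(y)$ and
$$m_0(z)=\int w(|y|)f(y+z)\,dy,\qquad m_1(z)=\int w(|y|)\,Dg(y+z)\,dy.$$
Both $f$ and $Dg=f\cdot(\mathrm{Id}-y\nabla\rho^\top)$ are bounded and integrable, and $w(|\cdot|)\in L^1+L^\infty$. Hence $m_0$ and $m_1$ are bounded and continuous. By Lemma 2.1(c), $m_0(0)=a$ and $m_1(0)=(a-h)\mathrm{Id}$. Gaussian integration by parts in $X$ gives
$$\nabla_1Q_*(\theta^*|\theta^*+\Delta)=\mathbb E[m_1(\Delta X)]\,\Delta.\tag{3}$$
The quadratic part of $Q_*(\theta^*+V|\theta^*+\Delta)$ in $V$ is
$$-\tfrac12\,\mathbb E[m_0(\Delta X)|VX|^2].\tag{4}$$
Since $\mathbb E|\Delta X|^2=\|\Delta\|^2$ and $\mathbb E|VX|^4\le3\|V\|^4$, these expressions are $(a-h)\Delta+o(\|\Delta\|)$ and $-\frac12(a+o(1))\|V\|^2$, uniformly in $p$. Both claims follow. ∎

### 3.2 The Empirical Convergence

#### 3.2.1 The Exact Empirical Rate

At the MLE, let $I=\{i:r_i=0\}$ and $\mathcal L=\{V:VX_i=0\text{ for all }i\in I\}$. Define the quadratic forms
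$$A[V]=\sum_{i\notin I}w(|r_i|)|VX_i|^2,\qquad H[V]=\sum_{i\notin I}\langle VX_i,\nabla^2\rho(r_i)VX_i\rangle.$$

**Proposition 3.2.** Let $n\ge6dp$. Almost surely, the MLE is unique, and EM is well defined and converges to it from almost every initial point.

Suppose also that $0<|u_i|<\phi_0$ for all $i\in I$, and that $H$ is positive definite on $\mathcal L\ne\{0\}$. Then $\limsup_t\|\theta^t-\hat\theta\|^{1/t}=K_n$ for almost every $\theta^0$, and
$$\frac1{1-K_n}=\max\left\{\max_{i\in I}\frac1{1-|u_i|/\phi_0},\ \max_{V\in\mathcal L\setminus\{0\}}\frac{A[V]}{H[V]}\right\}.\tag{5}$$

*Proof.* See Appendix A. ∎

#### 3.2.2 Basic Definitions

By equivariance we take $\theta^*=0$. Put
$$q=\max\{p,\log n\},\qquad \tau=\frac q{hn},\qquad\mathcal B=\{\theta:\|\theta\|\le\tau^{1/4}\}.$$

We will need to delete a few observations and replace them by a linear term. In Sections 3.2.2–3.2.4 we therefore minimize the *tilted* objective $F(\theta)-\langle b,\theta\rangle$, where $b$ is deterministic and $\|b\|\le\sqrt n$. The second condition in (2) becomes $b+\sum_iu_iX_i^\top=0$, and $r_i,u_i,I,\mathcal L,A,H$ refer to this minimizer. All estimates hold along arbitrary sequences $b=b_n$, hence uniformly in $b$. Their proofs are unchanged if a fixed number of observations is deleted.

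**Lemma 3.1.** Fix $\epsilon>0$ and a bounded continuous function $g$ from $\mathbb R^d$ to the symmetric $d\times d$ matrices. Let $S$ be deterministic with $|S|\ge n/3$. The following events are overwhelming.

(a) For all $\theta\in\mathcal B$ and all $V$,
$$\Big|\frac1{|S|}\sum_{i\in S}\langle VX_i,g(r_i(\theta))VX_i\rangle-\langle V,\mathbb Eg(W)V\rangle\Big|\le\epsilon\|V\|^2.$$

(b) The function $F_S$ is $(h-\epsilon)|S|$-strongly convex on $\mathcal B$.

(c) The tilted objective has a unique minimizer, and it is interior to $\mathcal B$.

In addition, the MLE satisfies $\|\hat\theta-\theta^*\|=O_P(\sqrt{p/n})$.

*Proof.* See Appendix B. ∎

Split the indices into two halves $S_1$ and $S_2$. Let $\mathcal G$ be the event that the data are in general position, (c) holds, both $F_{S_1}$ and $F_{S_2}$ are $(hn/3)$-strongly convex on $\mathcal B$, and $\max_i|X_i|^2\le9q$. The last condition fails with probability at most $ne^{-2q}$. Thus $\Pr\mathcal G\to1$, and $\mathcal G$ is overwhelming if $\log n=o(p)$.

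Define the *restored residuals*
$$\xi_i=r_i+\tau u_i.$$
Let $\Pi$ be the proximal map of $\tau\rho$, and put $U(\xi)=(\xi-\Pi\xi)/\tau$. Then $r_i=\Pi\xi_i$ and $u_i=U(\xi_i)$. Explicitly, $\Pi\xi=0$ if $|\xi|\le\tau\phi_0$. Otherwise $\Pi\xi=s\xi/|\xi|$, where $s+\tau\phi(s)=|\xi|$. We apply $\Pi$ and $U$ blockwise to tuples.

#### 3.2.3 The Density of the Restored Residuals

Fix a set $S$ of $k$ indices. Condition on all covariates and on $(W_j)_{j\notin S}$, and suppose that $F_{S^c}$ is $m$-strongly convex on $\mathcal B$. For $u,\xi\in(\mathbb R^d)^S$, define
$$\vartheta(u)=\arg\min_{\theta\in\mathcal B}\Big\{F_{S^c}(\theta)-\Big\langle b+\sum_{i\in S}u_iX_i^\top,\theta\Big\rangle\Big\},$$
$$\Phi(u)=(\vartheta(u)X_i)_{i\in S},\qquad \Psi(\xi)=\Pi\xi+\Phi(U(\xi)).$$
These maps do not depend on $W_S$.

**Lemma 3.2.** The map $\Psi$ is Lipschitz, and $W_S=\Psi(\xi_S)$ on $\mathcal G$. For almost every $\xi$,
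$$\det D\Psi(\xi)=\det\big(\mathrm{Id}-N+N^{1/2}\Sigma N^{1/2}\big),\tag{6}$$
where $0\preceq N\preceq\mathrm{Id}$ and $0\preceq\Sigma\preceq(m\tau)^{-1}\mathsf G_S\otimes\mathrm{Id}_d$. If $\Phi$ is differentiable at $U(\xi)$, one may take $\Sigma=D\Phi(U(\xi))/\tau$.

*Proof.* On $\mathcal G$, the optimality conditions show that the minimizer is $\vartheta(u_S)$. Hence $W_i=r_i+\vartheta(u_S)X_i=\Psi_i(\xi_S)$ for $i\in S$.

The convex conjugate of $F_{S^c}$ restricted to $\mathcal B$ has a $1/m$-Lipschitz gradient. So $\Phi$ is the gradient of a convex function whose Hessian is at most $m^{-1}\mathsf G_S\otimes\mathrm{Id}_d$. The matrix $N=\mathrm{Id}-D\Pi$ exists almost everywhere, is symmetric, and lies between $0$ and $\mathrm{Id}$.

If $\Phi$ is differentiable at $U(\xi)$, the chain rule gives $D\Psi=\mathrm{Id}-N+\Sigma N$. In general, apply this to mollifications of $\Phi$ and take a weak-$*$ limit of the bounded matrix fields $\Sigma$. The identity and the bounds on $\Sigma$ persist almost everywhere. Finally, $\det(\mathrm{Id}+(\Sigma-\mathrm{Id})N)=\det(\mathrm{Id}+N^{1/2}(\Sigma-\mathrm{Id})N^{1/2})$. ∎

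**Lemma 3.3.** Let $C_0=28^df(0)$. If $S$ is contained in $S_1$ or in $S_2$, then for every Borel set $E\subseteq(\mathbb R^d)^S$,
$$\Pr\{\xi_S\in E,\ \mathcal G\mid X_1,\dots,X_n\}\le C_0^{|S|}\operatorname{vol}(E).$$

*Proof.* We may assume that the covariate bound and the strong convexity of the other half hold, since neither involves $W_S$. Take $m=hn/3$ in Lemma 3.2. Then $\operatorname{tr}\Sigma\le27dk$, so the positive semidefinite matrix in (6) has trace at most $28dk$. By the arithmetic–geometric mean inequality, its determinant is at most $28^{dk}$.

The event forces $W_S\in\Psi(E)$. The area formula gives $\operatorname{vol}\Psi(E)\le28^{dk}\operatorname{vol}(E)$, and the density of $W_S$ is at most $f(0)^k$. ∎

In particular, $|\xi_i|\notin\{0,\tau\phi_0\}$ almost surely on $\mathcal G$. Therefore
$$0<|u_i|<\phi_0\quad\text{for all }i\in I,\tag{7}$$
and $I$ is empty if $\phi_0=0$.

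#### 3.2.4 Concentration Away from the Smallest Residuals

Let $s_n$ be a positive sequence such that
$$s_n\to0,\qquad\tau w(s_n)\to0,\tag{8}$$
and put $J=\{i:|r_i|\le s_n\}$. Let $A_0$ and $H_0$ be the parts of $A$ and $H$ that come from indices outside $J$.

**Lemma 3.4.** Under (8), $\mathbb E[|J|\mathbf 1_{\mathcal G}]\le Cns_n^d$. Uniformly in $V$,
$$A_0[V]=(a+o_P(1))\,n\|V\|^2,\qquad H_0[V]=(h+o_P(1))\,n\|V\|^2.$$

*Proof.* If $i\in J$, then $|\xi_i|\le s_n+\tau\phi(s_n)\le2s_n$ for large $n$. The first claim follows from Lemma 3.3.

Fix $\eta>0$ and a continuous cutoff $\chi$ with values in $[0,1]$, equal to zero on $\{|y|\le\eta/2\}$ and to one on $\{|y|\ge\eta\}$. Lemma 3.1(a) applies to $\chi w\,\mathrm{Id}$ and $\chi\nabla^2\rho$. Their expectations tend to $a\,\mathrm{Id}$ and $h\,\mathrm{Id}$ as $\eta\to0$. Since $\nabla^2\rho\preceq w\,\mathrm{Id}$, it remains to bound, for each half $S_j$, the operator norm of
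$$\Omega=\frac1n\sum_{i\in S_j}g(\xi_i)X_iX_i^\top,\qquad g(\xi)=w(|\Pi\xi|)\mathbf 1\{s_n<|\Pi\xi|\le\eta\}.$$
On the support of $g$ we have $|\xi|\le2|\Pi\xi|$. Hence
$$\int g\le\iota:=2^d\int_{|y|\le\eta}w(|y|)\,dy.$$

Fix a unit vector $v$. Put $\ell=n/(4w(s_n))$ and $k_i(\xi)=\exp(\ell g(\xi)\langle v,X_i\rangle^2/n)-1\ge0$. Expand the product $e^{\ell v^\top\Omega v}=\prod_i(1+k_i(\xi_i))$ and apply Lemma 3.3 to each term. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}e^{\ell v^\top\Omega v}\mid X_1,\dots,X_n\big]\le\prod_{i\in S_j}\Big(1+C_0\int k_i\Big).$$
The factors on the right are independent. Since $\ell g/n\le1/4$,
$$\mathbb Ek_i(\xi)=(1-2\ell g(\xi)/n)^{-1/2}-1\le2\ell g(\xi)/n.$$
The unconditional expectation is thus at most $e^{2C_0\ell\iota}$, and
$$\Pr\{\mathcal G,\ v^\top\Omega v>(2C_0+1)\iota\}\le e^{-\ell\iota}.$$
By (8), $\ell/q\to\infty$. A union bound over a $\frac14$-net of size $9^p$ shows that the operator norm of $\Omega$ is at most $(4C_0+2)\iota$ with probability tending to one. Finally, $\iota\to0$ as $\eta\to0$. ∎

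#### 3.2.5 The Poisson Approximation

In this subsection $\log n=o(p)$, so $\tau=p/(hn)$ for large $n$. Choose $s_n$ by the equation $s_n^d\log(1/s_n)=\epsilon_n\tau$. By (1), condition (8) holds if $\epsilon_n\to0$ slowly enough.

Fix $k\ge1$. By Lemma 3.4, with probability tending to one $|J|+k\le k_n$, for a deterministic sequence $k_n$ with $k_n\log(en/k_n)=o(p)$. The Gaussian singular value bound (B1) and a union bound give
$$\mathsf G_{S'}=p\,(\mathrm{Id}+o_P(1))\quad\text{in operator norm, uniformly over }|S'|\le k_n.\tag{9}$$

**Proposition 3.3.** Let $\log n=o(p)$ and $b=0$. Let $E_n\subset\mathbb R^d$ be Borel sets with $\sup_{\xi\in E_n}|\xi|\to0$. Then
$$\Pr\{\xi_i\notin E_n\text{ for all }i\}=\exp(-nf(0)\operatorname{vol}E_n)+o(1).$$

*Proof.* Pass to a subsequence along which $nf(0)\operatorname{vol}E_n\to\Lambda\in[0,\infty]$. The case $\Lambda=\infty$ follows from the finite case by shrinking $E_n$. For finite $\Lambda$, it suffices to prove for each fixed $k$, with $S=\{1,\dots,k\}$, that
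$$\Pr\{\xi_S\in E_n^k\}=(1+o(1))(f(0)\operatorname{vol}E_n)^k+o(n^{-k}).\tag{10}$$
Indeed, by exchangeability, the factorial moments of $\#\{i:\xi_i\in E_n\}$ then converge to those of a Poisson variable with mean $\Lambda$.

*Upper bound.* For fixed $\epsilon\in(0,1)$, it is overwhelming that $F_{S^c}$ is $(1-\epsilon)hn$-strongly convex on $\mathcal B$ and that $\mathsf G_S\preceq(1+\epsilon)p\,\mathrm{Id}$. Then $\Sigma\preceq\frac{1+\epsilon}{1-\epsilon}\mathrm{Id}$ in (6), so $\det D\Psi\le(\frac{1+\epsilon}{1-\epsilon})^{dk}$. Argue as in Lemma 3.3, use that $\mathcal G$ is overwhelming, and let $\epsilon\to0$.

*Lower bound.* Fix $\xi\in E_n^k$ and put $u=U(\xi)$, so that $|u_i|\le\phi(1)$. We claim that, with probability tending to one uniformly in $\xi$:

1. $\vartheta(u)$ is interior to $\mathcal B$;
2. $\Psi(\xi)=o(1)$;
3. $\Phi$ is differentiable at $u$, and $D\Phi(u)\succeq(1-o(1))\tau\,\mathrm{Id}$.

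Given $X_S$, the point $\vartheta(u)$ solves the tilted problem for the observations in $S^c$, with $b=\sum_{i\in S}u_iX_i^\top$. With overwhelming probability $\|b\|\le C\sqrt p\le\sqrt n$. Thus Lemma 3.1, Lemma 3.4 and (7) apply to this problem, and the first claim follows.

For the second claim, $\vartheta(0)\in\mathcal B$ is independent of $X_S$, so $\Phi(0)=o_P(1)$. Also $|\Phi(u)-\Phi(0)|\le C\tau|u|\le C|\xi|$ and $|\Pi\xi|\le|\xi|$.

For the third claim, let $I,J,\mathcal L,H$ refer to this tilted problem. On the affine space $\vartheta(u)+\mathcal L$, the objective is smooth near $\vartheta(u)$ and has the positive definite Hessian $H$. By the implicit function theorem, its minimizer on that space is a $C^1$ function of the tilt. The multipliers indexed by $I$ vary continuously, so by (7) their norms stay below $\phi_0$. This restricted minimizer is therefore the true minimizer for all nearby tilts. Consequently
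$$\langle v,D\Phi(u)v\rangle=\max_{V\in\mathcal L}\Big\{2\sum_{i\in S}\langle v_i,VX_i\rangle-H[V]\Big\}.$$
Take $V$ of least norm such that $VX_i=\tau v_i$ for $i\in S$ and $VX_j=0$ for $j\in J$. By (9), $\|V\|^2=(1+o_P(1))\tau^2|v|^2/p$. By Lemma 3.4, $H[V]=H_0[V]=(1+o_P(1))\tau|v|^2$. This proves the third claim.

Let $E'$ be the random set of $\xi\in E_n^k$ at which the three claims hold. Take it to be empty if $F_{S^c}$ is not $(hn/2)$-strongly convex on $\mathcal B$. It does not depend on $W_S$, and $\mathbb E\operatorname{vol}E'=(1-o(1))(\operatorname{vol}E_n)^k$. At almost every point of $E'$, (6) gives $\det D\Psi\ge1-o(1)$, and continuity of $f$ gives $\prod_if(\Psi_i)\ge(1-o(1))f(0)^k$.

Suppose that $W_S=\Psi(\xi)$ for some $\xi\in E'$. By the first claim, $\vartheta(U(\xi))$ satisfies (2) for the full sample, with multipliers $U(\xi)$ on $S$. The MLE and its multipliers are almost surely unique, so $\xi_S=\xi$. In particular, almost every value of $W_S$ has at most one preimage in $E'$. The area formula now gives
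$$\Pr\{\xi_S\in E_n^k\}\ge\mathbb E\int_{E'}\prod_{i\in S}f(\Psi_i(\xi))\det D\Psi(\xi)\,d\xi\ge(1-o(1))(f(0)\operatorname{vol}E_n)^k.$$
This proves (10). ∎

#### 3.2.6 The Rate Distribution Theorem

From now on $b=0$. Put $T_*=a/h=(1-\kappa)^{-1}$, and define
$$\mathcal T_n(\xi)=\begin{cases}\dfrac{T_*+\tau w(s)}{1+\tau\phi'(s)},&|\xi|=s+\tau\phi(s),\ s>0,\\[3mm]\Big(1-\dfrac{|\xi|}{\tau\phi_0}\Big)^{-1},&|\xi|<\tau\phi_0.\end{cases}$$
Its value on the remaining null set is immaterial.

**Theorem 3.1 (Rate Distribution Theorem).** Let $f$ be admissible and $p=o(n)$. With probability tending to one, EM converges to the MLE from almost every initial point, with $\limsup_t\|\theta^t-\hat\theta\|^{1/t}=K_n<1$. Moreover:

(a) If $\lambda_n=\frac pnw(n^{-1/d})\to0$, then $K_n\to\kappa$ in probability. This condition holds whenever $p=O(\log n)$.

(b) If $\log n=o(p)$, so that $\tau=p/(hn)$, then
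$$\frac1{1-K_n}=(1+o_P(1))\,T_n,\qquad T_n:=\max\Big\{T_*,\ \max_{i\le n}\mathcal T_n(\xi_i)\Big\}.$$
For every $\epsilon>0$,
$$\sup_{x\ge T_*+\epsilon}\Big|\Pr\{T_n\le x\}-\exp\big(-nf(0)\operatorname{vol}\{\mathcal T_n>x\}\big)\Big|\to0.$$

*Proof.* (a) By (1), $\frac{\log n}nw(n^{-1/d})\to0$. This proves the last sentence of (a). It also shows that $\tau w(n^{-1/d})\to0$ when $\lambda_n\to0$.

Put $s_n=\epsilon_nn^{-1/d}$, where $\epsilon_n\to0$ slowly. Since $\phi$ is nondecreasing, $w(s_n)\le w(n^{-1/d})/\epsilon_n$, so (8) holds. By Lemma 3.4, $J$ is empty with probability tending to one, and $A/H\to T_*$ uniformly. Apply Proposition 3.2.

(b) Use the sequence $s_n$ of Section 3.2.5. By (7), Lemma 3.4 and $|J|=o_P(p)$, Proposition 3.2 applies with probability tending to one. The indices in $I$ contribute exactly $\mathcal T_n(\xi_i)$ to (5).

Let $V\in\mathcal L$, and put $z_i=|VX_i|^2/p$ for $i\in J\setminus I$. By (9), we can write $\|V\|^2=(1+o_P(1))(c+\sum_iz_i)$ with $c\ge0$, uniformly in $V$. Lemma 3.4 and $\nabla^2\rho\succeq\phi'\,\mathrm{Id}$ give
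$$\frac{A[V]}{H[V]}\le(1+o_P(1))\,\frac{T_*c+\sum_i(T_*+\tau w(|r_i|))z_i}{c+\sum_i(1+\tau\phi'(|r_i|))z_i}.$$
The fraction is at most the largest of $T_*$ and the values $\mathcal T_n(\xi_i)$, $i\in J\setminus I$.

Each of these values is attained up to a factor $1+o_P(1)$, uniformly in $i$. For $T_*$, take a nonzero $V$ that annihilates $X_j$ for every $j\in J$. For $i\in J\setminus I$, take $V$ of least norm such that $VX_i=\sqrt p\,r_i/|r_i|$ and $VX_j=0$ for $j\in J\setminus\{i\}$. Then $\|V\|^2=1+o_P(1)$ by (9), and $A[V]/H[V]=(1+o_P(1))\mathcal T_n(\xi_i)$.

If $|\Pi\xi|>s_n$, then $\mathcal T_n(\xi)\le T_*+\tau w(s_n)=T_*+o(1)$. Hence the indices outside $J$ do not affect the maximum, which proves the first formula. The same bound shows that $\{\mathcal T_n>x\}\subseteq\{|\xi|\le2s_n\}$ for $x\ge T_*+\epsilon$ and large $n$. Proposition 3.3, applied along arbitrary sequences $x=x_n$, proves the second formula.

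Every subsequence has a further subsequence that falls under (a) or (b). This gives the opening assertion. ∎

#### 3.2.7 The Rate Threshold Theorem

**Theorem 3.2 (Rate Threshold Theorem).** Let $f$ be admissible and $p=o(n)$. Suppose that $s\phi'(s)/\phi(s)\to\beta<1-\kappa$ as $s\to0$. Then $K_n\to\kappa$ in probability if and only if $\lambda_n\to0$. If $\lambda_n\to\infty$, then $K_n\to1-\beta$ in probability.

*Proof.* Sufficiency is Theorem 3.1(a). Suppose that $\lambda_n$ is bounded away from zero along a subsequence. Then $\log n=o(p)$ by (1).

For $c\ge1$, the shell $E_n=\{\xi:0<|\Pi\xi|\le cn^{-1/d}\}$ has volume at least $\omega_dc^d/n$. By Proposition 3.3, it contains some $\xi_i$ with probability at least $1-\exp(-f(0)\omega_dc^d)-o(1)$. On this shell, $x:=\tau w(|\Pi\xi|)\ge\lambda_n/(hc)$ and
$$\mathcal T_n(\xi)\ge\frac{T_*+x}{1+\beta_nx},$$
for some sequence $\beta_n\downarrow\beta$. Since $\beta T_*<1$, the right side increases in $x$ from $T_*$ to $1/\beta_n$.

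Taking $c=1$ shows that $T_n$ exceeds $T_*$ by a fixed amount with probability bounded away from zero. So $K_n\not\to\kappa$. If $\lambda_n\to\infty$, taking $c$ arbitrarily large gives $K_n\ge1-\beta-o_P(1)$.

For $\beta=0$ the proof is complete. For $\beta>0$, Lemma 2.1(d) gives $\phi_0=0$. On $J$ we then have $\mathcal T_n\le\max\{T_*,w/\phi'\}\le1/\beta+o(1)$, which is the matching upper bound. ∎

## 4 Applications to Canonical Models

All densities below are normal scale mixtures, by (B3).

### 4.1 Multivariate Laplace Regression

Let $d\ge2$ and $f(y)=e^{-|y|}/(\omega_dd!)$. The MLE minimizes a sum of Euclidean norms, and EM is the regression form of the Weiszfeld algorithm. Here
$$\phi\equiv1,\qquad a=\frac1{d-1},\qquad h=\frac1d,\qquad\kappa=\frac1d.$$
For $d\ge3$, Proposition 3.1 gives $\overline\kappa<1$ on a ball whose radius does not depend on $p$.

**Corollary 4.1.** Let $p=o(n)$ and $\Lambda_n=(dp)^d/(d!\,n^{d-1})$.

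(a) $K_n\to1/d$ in probability if and only if $\Lambda_n\to0$.

(b) If $\Lambda_n\to\Lambda\in(0,\infty)$, then for $1/d<x\le1$,
$$\Pr\{K_n\le x\}\to\exp\Big(-\Lambda\Big[\Big(\frac{x+d-2}{dx-1}\Big)^d-x^d\Big]\Big).$$

(c) If $\Lambda_n\to\infty$, then $2d\Lambda_n(1-K_n)$ converges in law to a standard exponential variable.

*Proof.* Since $\Lambda_n=(d\lambda_n)^d/d!$, part (a) is Theorem 3.2 with $\beta=0$.

In (b) and (c) we have $\log n=o(p)$ and $\tau=dp/n$. With $z=|\xi|/\tau$, the function $\mathcal T_n$ equals $(1-z)^{-1}$ for $z<1$ and $T_*+(z-1)^{-1}$ for $z>1$. Hence, for $y>T_*=d/(d-1)$,
$$nf(0)\operatorname{vol}\{\mathcal T_n>y\}=\Lambda_n\Big[\Big(1+\frac1{y-T_*}\Big)^d-\Big(1-\frac1y\Big)^d\Big].$$
For (b), substitute $y=1/(1-x)$ in Theorem 3.1(b); the limit law is continuous. For (c), substitute $y=2d\Lambda_n/v$ with $v>0$ fixed; the displayed expression tends to $v$. ∎

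*Remark.* For $d=2$ and $p\ll n\ll p^2$, the population algorithm asymptotically halves its error at each step. The sample algorithm asymptotically needs order $p^2/n$ steps to do so.

### 4.2 Gaussian Errors with a Power Perturbation

**Corollary 4.2.** Let $d=1$, $p=o(n)$ and $f(y)\propto\exp(-y^2/2-c|y|^{1+\beta})$, where $c>0$ and $0<\beta<1$. Then $K_n\to\kappa$ in probability if and only if $n/p^{1/\beta}\to\infty$. If $n/p^{1/\beta}\to0$, then $K_n\to1-\beta>\kappa$ in probability.

*Proof.* We have $\phi(s)=s+c(1+\beta)s^\beta$. Thus $a<\infty$, $s\phi'/\phi\to\beta$, and $h=1+\beta(a-1)>\beta a$. Also $\lambda_n\asymp pn^{-\beta}$. Apply Theorem 3.2. ∎

### 4.3 Nearly Gaussian Errors That Need Nearly Exponential Samples

**Corollary 4.3.** Let $\epsilon\in(0,1)$. Let $p_k\ge1$ and $N_k\ge3$ be integers with $N_k\to\infty$ and $\sum_k(\log N_k)/p_k<\infty$. There is one admissible density on $\mathbb R$ with the following properties.

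(a) For every $p$ and all radii $r\le R$, we have $\overline\kappa\le\epsilon$.

(b) $K_n\to1$ in probability along every sequence with $p=o(n)$, $p\ge p_k$ and $n\le N_k$, where $k\to\infty$.

In particular, there is a density satisfying (a) for which $K_n\to1$ whenever $p\ll n\le\exp(p/\log^2p)$ and $p\to\infty$.

*Proof.* Given $\delta\in(0,1)$, choose positive numbers $b_k\to\infty$ with $\sum_kb_k(\log N_k)/p_k=\delta$. Put $\beta_k=1/\log N_k$ and $c_k=b_k/p_k$, and define
$$f(y)\propto\exp\Big(-\frac{y^2}2-\sum_k\frac{c_k|y|^{1+\beta_k}}{1+\beta_k}\Big).$$
Then $w=1+w_1$, where $w_1(s)=\sum_kc_ks^{\beta_k-1}$ is decreasing and satisfies
$$\int_0^1w_1=\delta,\qquad w_1(1)\le\delta.$$
Thus $a<\infty$. The density is log-concave, hence admissible.

For (a), use the notation of Proposition 3.1. The $L^1$ and $L^\infty$ norms of $g'$ are bounded by an absolute constant, and $\int g'=0$. Therefore
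$$|m_1(z)|=\Big|\int w_1(|y|)g'(y+z)\,dy\Big|\le C\delta$$
with $C$ absolute, while $m_0\ge1$. By (3) and (4), $\overline\gamma\le C\delta$ and $\overline\nu\ge1/2$ on every ball. Choose $\delta$ small.

For (b), the ratio $s\phi'(s)/\phi(s)$ is an average of the exponents $1$ and $\beta_k$, with weights $s$ and $c_ks^{\beta_k}$. For any $\eta\in(0,1)$, the exponents that are at least $\eta$ have total weight $O(s^\eta)$. This is negligible against any single term with $\beta_k<\eta$, so the ratio tends to zero. Moreover,
$$\lambda_n=p\,\phi(1/n)\ge p_kc_kN_k^{-\beta_k}=b_k/e\to\infty.$$
Apply Theorem 3.2 with $\beta=0$.

For the final assertion, take $p_k=2^k$ and $N_k=\lceil\exp(2^{k+1}/(k\log2)^2)\rceil$, and choose $k$ so that $2^k\le p<2^{k+1}$. ∎

These examples are extremal in the admissible class.

**Corollary 4.4.** Let $p\to\infty$ and $n=n(p)$, with $n/p\to\infty$. Then $K_n\to\kappa$ in probability for every admissible density on $\mathbb R^d$ if and only if
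$$n/p^{d/(d-1)}\to\infty\quad(d\ge2),\qquad\qquad\liminf_{p\to\infty}\frac{\log n}p>0\quad(d=1).$$

*Proof.* For $d\ge2$, sufficiency follows from $\lambda_n\le\phi(1)p/n^{1-1/d}$, and necessity from Corollary 4.1(a).

For $d=1$, sufficiency is the last sentence of Theorem 3.1(a). If the limit inferior is zero, choose $p_k\to\infty$ with $\log n(p_k)\le2^{-k}p_k$ and $n(p_k)\ge3$. Then apply Corollary 4.3 with $N_k=n(p_k)$. ∎

## 5 Discussion

The population rate is determined by averages over the error distribution. The sample rate can be determined by a single, almost exactly fitted observation. The smallest residuals have size at most about $n^{-1/d}$, and such an observation matters once its weight is comparable to $n/p$. This is the meaning of $\lambda_n$. When $w$ is bounded, $\lambda_n\to0$ automatically, and $p\ll n$ does suffice.

Our rate describes the asymptotic optimization error $\|\theta^t-\hat\theta\|$. We prove no lower bound on the time needed to enter a ball of statistical precision around $\theta^*$. We also assume Gaussian covariates, a known error law and fixed $d$. Univariate Laplace errors have $a=\infty$ and lie outside the class.

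## Appendix A: Proof of Proposition 3.2

We work on the event of general position. Let $\mathcal O$ be the open set of parameters with no zero residual.

### A.1 The EM Map

Put $\sigma_i=1/w(|r_i(\theta)|)$, extended continuously to $r_i(\theta)=0$. The EM step solves the linear system
$$Y_i-\theta'X_i=\sigma_iu_i'\quad(i\le n),\qquad\sum_iu_i'X_i^\top=0.\tag{11}$$
A solution of the homogeneous system satisfies $\sum_i\sigma_i|u_i'|^2=0$. At most $p$ of the $\sigma_i$ vanish, so general position forces $u'=0$ and then $\theta'=0$. Thus $(\theta',u')$ is a smooth function of $\sigma$, and $M$ extends continuously to every $\theta$.

Consider a fixed point with zero set $I$. Hold $\sigma_i=0$ for $i\in I$, and let $B=\partial\theta'/\partial\theta$. Then $B$ maps into $\mathcal L$. Differentiate the identity $\sum_{i\notin I}w(|r_i(\theta)|)\langle r_i(\theta'),V'X_i\rangle=0$ and use $-sw'=w-\phi'$. For the associated bilinear forms, this gives
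$$A[BV,V']=(A-H)[V,V']\qquad(V,V'\in\mathcal L).\tag{12}$$

### A.2 Two Almost Sure Properties

*The function $F$ is strictly convex.* If $\phi$ is not constant, it is strictly increasing by analyticity, and the claim is immediate.

Otherwise $\rho$ is a multiple of the norm plus a constant, and $d\ge2$ by (1). If $F$ is affine on a segment from $\theta$ in a direction $V\ne0$, then $Y_i=\theta X_i+t_iVX_i$ for some scalars $t_i$, for at least $n-p$ indices. Given the covariates, these $d(n-p)$ response coordinates lie in a smooth image of $2dp+n-p$ parameters. As $n\ge6dp$, this event has probability zero.

*Preimages in $\mathcal O$ of null sets under $M$ are null.* For fixed $\theta$, the determinant $\det DM(\theta)$ is analytic in $(X_i,r_i)_{i\le n}$ on the set where the design has rank $p$ and all $r_i\ne0$. This set is connected for $d\ge2$. For $d=1$, its components are permuted transitively by the sign changes $(X_i,r_i)\mapsto(-X_i,-r_i)$, which preserve $M$.

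To see that the determinant is not identically zero, take pairs $(X,r)$ and $(X,-r)$, with $rX^\top$ running through a basis of $\mathbb R^{d\times p}$. Set the remaining covariates to zero. Then $\theta$ is a fixed point and $A-H$ is positive definite, so $DM(\theta)$ is invertible by (12). By Fubini's theorem, almost surely $\det DM\ne0$ almost everywhere. The inverse function theorem gives the claim.

In particular, almost every EM sequence stays in $\mathcal O$.

### A.3 Convergence

Since $w$ is decreasing, $\rho$ is a concave function of $|y|^2$. Hence
$$F(\theta^{t+1})\le F(\theta^t)-\tfrac12\sum_iw(|r_i(\theta^t)|)\,|(\theta^{t+1}-\theta^t)X_i|^2.$$
The function $F$ is coercive, so the sequence is bounded and its steps tend to zero. Its limit set is therefore connected and consists of fixed points of $M$.

By (11), a fixed point minimizes $F$ on the affine space defined by its zero residuals. Strict convexity leaves finitely many such points. Thus $\theta^t\to\bar\theta$, and the solutions $u^t$ of (11) converge to some $\bar u$. Also
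$$\frac{|r_i(\theta^{t+1})|}{|r_i(\theta^t)|}=\frac{|u_i^{t+1}|}{\phi(|r_i(\theta^t)|)}.\tag{13}$$
If $r_i(\bar\theta)=0$, this forces $|\bar u_i|\le\phi_0$. So (2) holds, and $\bar\theta=\hat\theta$.

### A.4 The Rate

Let $\mu=1-\min_{\mathcal L\setminus\{0\}}H/A$ and $\mu'=\max_{i\in I}|u_i|/\phi_0$, with $\mu'=0$ if $I$ is empty. Both are less than one. We must show that the rate is $\max\{\mu,\mu'\}$.

Treat $\sigma_I$ as an independent variable. Define $\Xi(\theta,\sigma_I)=(\theta',\sigma_I')$ by (11) and
$$\sigma_i'=(1/w)(\sigma_i|u_i'|)\qquad(i\in I).$$
This map reproduces EM. By Lemma 2.1(d) and $u_i\ne0$, it is $C^1$ near its fixed point $(\hat\theta,0)$. Its derivative $D$ there is block triangular, with diagonal blocks $B$ and $\operatorname{diag}(|u_i|/\phi_0)$. By (12), the spectral radius of $D$ is $\max\{\mu,\mu'\}$. This bounds the rate from above, and (13) bounds it from below by $\mu'$.

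It remains to treat the case $\mu>\mu'$. Since $B$ is self-adjoint on $\mathcal L$ with respect to $A$, the state space has a $D$-invariant splitting $E_1\oplus E_2$ as follows. We have $E_1\subseteq\mathcal L\times\{0\}$ and $D=\mu\,\mathrm{Id}$ on $E_1$. On $E_2$, the map $D$ has norm less than $\mu$ in a suitable norm. Give the sum the maximum norm.

A small ball around the fixed point is invariant. In it, the difference $\delta^t$ of two orbits satisfies $\delta^{t+1}=(D+D_t)\delta^t$, where $D_t$ is uniformly small and tends to zero. The cone $\{\|\delta_2\|\le\|\delta_1\|\}$ is therefore preserved, and within it
$$\|\delta_1^{t+1}\|\ge(\mu-o(1))\|\delta_1^t\|.$$

Fix a nonzero $(V,0)\in E_1$. Two distinct initial points near $\hat\theta$ on a line parallel to $V$ have the same $\sigma_I$, so their difference starts in this cone. Since $\sigma_I$ is locally Lipschitz in $\theta$, at least one of the two EM sequences has rate at least $\mu$. The nearby initial points with a smaller rate thus meet each such line at most once, and form a null set. By A.2 and A.3, almost every EM sequence enters this neighborhood and avoids that null set. ∎

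## Appendix B: Auxiliaries

### B.1 Standard Facts

**(B1)** Let $k\le m$. All $k$ singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ [18, Corollary 5.35].

**(B2)** *Area formula* [9]. If $\Psi:\mathbb R^m\to\mathbb R^m$ is Lipschitz, $E$ is measurable and $g\ge0$ is Borel, then
$$\int_Eg(\Psi(\xi))\,|\det D\Psi(\xi)|\,d\xi=\int g(y)\,\#(E\cap\Psi^{-1}\{y\})\,dy.$$

**(B3)** Let $\ell(v)$ be a convergent positive combination of powers $v^\alpha$ with $0<\alpha\le1$. Then $e^{-\ell}$ is the Laplace transform of a probability measure on $(0,\infty)$ [17, Chapters 1 and 3]. Consequently, any density proportional to $e^{-\ell(|y|^2)}$ is a normal scale mixture.

### B.2 Proof of Lemma 3.1

(a) At $\theta=0$ and for $\|V\|=1$, the summands are independent and uniformly sub-exponential. Bernstein's inequality and a net of size $9^{dp}=e^{o(n)}$ give the claim, with failure probability $e^{-cn}$.

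For general $\theta\in\mathcal B$, fix $\eta\in(0,1)$ and choose $L$ with $\Pr\{|W|>L\}<\eta/2$. By (B1), it is overwhelming that $\sum_i|\theta X_i|^2\le2n\tau^{1/2}$ for all $\theta\in\mathcal B$. Hence, with overwhelming probability, all but $\eta n$ indices satisfy $|W_i|\le L$ and $|\theta X_i|\le\tau^{1/8}$. For these indices, $g(W_i-\theta X_i)-g(W_i)=o(1)$ uniformly.

By (B1) and a union bound, it is also overwhelming that every set $S'$ of at most $\eta n$ indices satisfies
$$\sum_{i\in S'}X_iX_i^\top\preceq C\eta\log(e/\eta)\,n\,\mathrm{Id}.$$
Taking $\eta$ small proves (a).

(b) Apply (a) to $g=\chi\nabla^2\rho$, with a cutoff $\chi$ as in Lemma 3.4 chosen so that $\mathbb Eg(W)\succeq(h-\epsilon/2)\mathrm{Id}$. Along every line, the distributional second derivative of the convex function $\rho$ dominates the quadratic form of $g$. This proves (b).

(c) The tails of $W$ are exponential and $|\nabla\rho(y)|\le C(1+|y|)$. Thus $|\nabla\rho(W)|$ has all moments, and the event $\sum_i|\nabla\rho(W_i)|^2\le Cn$ is overwhelming. Given the errors, $\nabla F(0)=-\sum_i\nabla\rho(W_i)X_i^\top$ is Gaussian. So it is overwhelming that $\|\nabla F(0)\|\le C\sqrt{n(p+\log^2n)}$.

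By (b), the minimizer over $\mathcal B$ has norm at most $C(\|\nabla F(0)\|+\|b\|)/n=o(\tau^{1/4})$. It is therefore interior, and by convexity it is the unique global minimizer. The bound on the MLE follows from the same inequality and $\mathbb E\|\nabla F(0)\|^2=ndph$. ∎

## References

1. Z. D. Bai, J. W. Silverstein and Y. Q. Yin. A note on the largest eigenvalue of a large dimensional sample covariance matrix. *J. Multivariate Anal.* 26, 1988.
2. S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* 45, 2017.
3. G. Bassett and R. Koenker. Asymptotic theory of least absolute error regression. *J. Amer. Statist. Assoc.* 73, 1978.
4. P. C. Bellec and Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. arXiv:2107.05143.
5. A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39, 1977.
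6. A. P. Dempster, N. M. Laird and D. B. Rubin. Iteratively reweighted least squares for linear regression when errors are normal/independent distributed. *Multivariate Analysis V*, 1980.
7. R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification, and the convergence rate of EM. *Ann. Statist.* 48, 2020.
8. N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 2013.
9. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
10. I. N. Katz. Local convergence in Fermat's problem. *Math. Programming* 6, 1974.
11. H. W. Kuhn. A note on Fermat's problem. *Math. Programming* 4, 1973.
12. C. Kümmerle, C. Mayrink Verdun and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. arXiv:2012.12250.
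13. C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.
14. K. Lange and J. S. Sinsheimer. Normal/independent distributions and their applications in robust regression. *J. Comput. Graph. Statist.* 2, 1993.
15. S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.
16. M. R. Osborne. *Finite Algorithms in Optimization and Data Analysis.* Wiley, 1985.
17. R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications.* 2nd ed., De Gruyter, 2012.
18. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
19. C. Wu, C. Yang, H. Zhao and J. Zhu. On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.
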